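# Oversampled Adaptive Sensing of Binary Signals: The Trade-off Between Sensors and Subframes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In oversampled adaptive sensing (OAS), $K$ sensors observe $N$ samples during $M$ subframes, and the projections are redesigned after each subframe. We ask how closely the best scheme approaches the limit of unrestricted adaptation, jointly in $M$ and the compression rate $\rho=N/K$. The samples are i.i.d. on two values, the distortion is the squared error or the Hamming distance, the expected sensing energy per sample is fixed, and $N\to\infty$. For $1\le\rho\le M$, the least excess distortion is $e^{-\mathcal E}$, where $\mathcal E$ has order $\min\{\sqrt M,M/\rho\}$ up to powers of $\ln M$. With orthogonal projections in each subframe, $\mathcal E$ has order only $\sqrt{M/\rho}$. Non-orthogonal projections thus let $N/\sqrt M$ sensors attain the exponent of a full array up to logarithmic factors. The converse holds for all adaptive linear schemes, and the achieving scheme is explicit.

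## I. Introduction

Müller, Bereyhi and Mecklenbräuker [1], [2] proposed to split a fixed sensing time into $M$ noisy subframes and to adapt the projections in between. Three resources then determine the estimation quality:

(a) the sensing energy;

(b) the number $M$ of subframes;

(c) the number $K$ of sensors.

Their first study [1] senses one sample per sensor. The second [2] turns to non-orthogonal projections, but its matched-filter algorithm performs worse than its orthogonal one. This leaves two questions. How much oversampling does a given compression rate require? And is anything gained by non-orthogonal projections, once the scheme is adaptive?

Earlier theory follows two directions. 1) Work on adaptive compressed sensing bounds the error or the required energy up to constant factors [3], [4], or analyzes few-stage policies that observe samples individually [5]. 2) Sequential analysis treats a single sample. Its optimal rule under continuous observation is known for binary priors [6], [7]. For related stopping problems, a fixed observation grid loses an amount proportional to its mesh [8], and finitely many adaptively placed observations approach the continuous optimum [9]. To our knowledge, neither direction describes what happens near the optimum when many samples share few sensors.

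### A. Sequential Sensing with Shared Sensors

With unlimited oversampling, it is optimal to sense each binary sample until its log-odds reach a threshold. To come within $e^{-L}$ of the resulting distortion, a sample must approach the threshold through about $L$ distance scales. It needs about $L$ small steps per scale to avoid overshooting. Orthogonal sensing pays one measurement per step and so needs about $\rho L^2$ subframes.

A non-orthogonal projection advances many samples with one measurement. It also creates interference, which later measurements must cancel before the samples involved stop. Since the stopping times are random, it is not clear that this can be done. We show that it can, and that $L^2+\rho L$ subframes are necessary and sufficient up to logarithmic factors.

### B. Contributions

For i.i.d. binary samples under a total energy budget, the contributions are:

1. *Asymptotic characterization.* Theorem 1 gives the exponent of the excess distortion for all $1\le\rho\le M$. It is determined up to powers of $\ln M$ for general schemes, and up to constants for orthogonal ones. The term $\sqrt M$ is a single-sample effect. The main point is the dependence on $\rho$.
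2. *Algorithmic approach.* We order Walsh projections so that the accumulated interference always has one sign. We then show that such interference can be removed exactly, even under very unfavorable noise, without any sample ending beyond its threshold.

Several ingredients are borrowed. Converses that reduce to one coordinate at a time are standard in adaptive sensing [3]. Steps that shrink near a boundary are familiar from exit-time simulation [10], [11]. The bound on Walsh kernels is classical [12]. Our rank argument resembles the identifiability argument of factor analysis [13].

### C. Notation

Vectors and matrices are bold. We write $\|\cdot\|_*$ for the nuclear norm and $\succeq$ for the semidefinite order. Ordinary inequalities between vectors or matrices are entrywise. The positive constants $c,C$ may change from line to line. They depend only on the prior, the distortion function and the parameter $\gamma$ below. The parameter $L$ is always assumed to exceed such a constant.

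## II. Bayesian OAS Framework

We consider the following setting.

(a) The entries of $\mathbf x\in\{\pm1\}^N$ are i.i.d. with $\Pr\{x_n=1\}=\delta\in(0,1)$. Any two-point alphabet, such as that of a sparse on–off signal, reduces to this one by shifting and scaling.

(b) In subframe $m\in\{1,\dots,M\}$, the $K=\lfloor N/\rho\rfloor$ sensors return
$$\mathbf y_m=\mathbf A_m\mathbf x+\mathbf z_m,\qquad \mathbf z_m\sim\mathcal N(\mathbf 0,M\sigma^2\mathbf I_K).$$
The matrix $\mathbf A_m$ is any function of the earlier observations and a random seed. It absorbs the diagonal adaptation matrix of [2].

(c) The energy satisfies $\mathbb E\sum_m\|\mathbf A_m\|_F^2\le MK$. Rows of unit norm meet this with equality. The energy may be spread unequally over the subframes.

(d) The estimate $\hat x_n$ is a function of $\mathbf Y$, which denotes all observations together with the seed. The distortion is $(x_n-\hat x_n)^2$, or $1\{x_n\ne\hat x_n\}$ with $\hat x_n\in\{\pm1\}$. Its expectation, averaged over $n$, is $D_{\rm avg}$.

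A scheme is *orthogonal* if every $\mathbf A_m^{\mathsf T}\mathbf A_m$ is diagonal. This includes the unit-row-weight schemes of [1] and Algorithm 1 of [2].

### A. Performance Measure

The signal-to-noise ratio available per sample is $\gamma=1/(\rho\sigma^2)$. We hold $\gamma$ fixed when $\rho$ varies, so that arrays are compared at equal total energy. Put
$$u_0=\tfrac12\ln\frac{\delta}{1-\delta},\qquad \varphi(u)=u\tanh u,$$
and let $b>|u_0|$ solve $\varphi(b)=\varphi(u_0)+\gamma$.

A sample with posterior mean $\tanh u$ has Bayes risk $v(u)=1-\tanh^2u$ under squared error, and $v(u)=(1-\tanh|u|)/2$ under Hamming distortion. The limit of unrestricted adaptation will be $D_\infty=v(b)$, the value of the sequential probability ratio rule [6], [7].

The *exponent* $\mathcal E(M,\rho)$ is defined by
$$e^{-\mathcal E(M,\rho)}=\limsup_{N\to\infty}\ \inf D_{\rm avg}-D_\infty,$$
where the infimum is over all schemes. Restricting it to orthogonal schemes defines $\mathcal E^\perp(M,\rho)$.

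### B. Some Definitions

- The accumulated Gram matrix is $\mathbf G[m]=(M\sigma^2)^{-1}\sum_{k\le m}\mathbf A_k^{\mathsf T}\mathbf A_k$. For $m>M$ we set $\mathbf G[m]=\mathbf G[M]$.
- Its $n$-th diagonal entry $t_n[m]$ is the *clock* of sample $n$. The increments of the clock are the *steps* of the sample. By (c), the average of $\mathbb E\,t_n[M]$ is at most $\gamma$.
- Its off-diagonal part $\mathbf J[m]$ is the *interference*.
- The matched-filter output is $\mathbf h[m]=u_0\mathbf 1+(M\sigma^2)^{-1}\sum_{k\le m}\mathbf A_k^{\mathsf T}\mathbf y_k$.
- The *decoupled output* is $\mathbf u[m]=\mathbf h[m]-\mathbf J[m]\mathbf x$. In general it is not observable.

## III. Asymptotic Characterization of OAS

**Theorem 1:** Fix $\delta\in(0,1)$, $\gamma>0$ and one of the two distortion functions. For all $M\ge2$ and $1\le\rho\le M$,
$$c\min\Big\{\frac{\sqrt M}{\ln M},\frac{M}{\rho\ln^8M}\Big\}-C\ \le\ \mathcal E(M,\rho)\ \le\ C\min\Big\{\sqrt M,\frac{M\ln^4M}{\rho}\Big\},$$
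and
$$c\sqrt{M/\rho}-C\ \le\ \mathcal E^\perp(M,\rho)\ \le\ C\sqrt{M/\rho}.$$

The upper bounds follow from Proposition 1 in this section, and the lower bounds from Proposition 2 in Section IV.

### A. Near-Optimal Schemes Must Decouple

The sensing matrices are functions of the data, and $x_n^2=1$. The posterior is therefore proportional to $\exp(\mathbf h^{\mathsf T}\mathbf x-\mathbf x^{\mathsf T}\mathbf J\mathbf x/2)$. Given the data and all other samples, $x_n$ has mean $\tanh u_n$. Given $\mathbf x$ and the past, a step of length $\Delta$ changes $u_n$ by a $\mathcal N(x_n\Delta,\Delta)$ variable.

In this subsection, all quantities are taken at $m=M$. Let $\hat u_n=b\,\mathrm{sgn}\,\hat x_n$, with $\mathrm{sgn}\,0=1$.

**Lemma 1:** Every scheme of finite expected energy satisfies
$$\mathbb E\,\varphi(u_n)=\varphi(u_0)+\mathbb E\,t_n. \tag{1}$$
Under the energy constraint,
$$D_{\rm avg}-D_\infty\ \ge\ \frac cN\sum_n\mathbb E\min\{(u_n-\hat u_n)^2,\,|u_n-\hat u_n|\}. \tag{2}$$

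*Proof.* Condition on the past and on the other samples. After a step of length $\Delta$ from $u$, the new value $u'$ has density $e^{-\Delta/2}\cosh u'/\cosh u$ relative to $\mathcal N(u,\Delta)$. A Gaussian integral gives $\mathbb E\varphi(u')=\varphi(u)+\Delta$. Summing over the steps proves (1).

For $u>0$, the ratio $-\varphi'/v'$ equals $(\cosh^2u+u\coth u)/2$ under squared error and $\sinh2u+2u$ under Hamming distortion. Both have a positive derivative. With $\lambda=-v'(b)/\varphi'(b)$, the even function
$$q(u)=v(u)-v(b)+\lambda\big(\varphi(u)-\varphi(b)\big)$$
is thus positive except at $\pm b$, has $q''(b)>0$, and grows linearly at infinity.

Given $\mathbf Y$ and the other samples, the risk of $\hat x_n$ is $v(u_n)+e_n$ with $e_n\ge0$. If $u_n$ and $\hat u_n$ differ in sign, then $e_n\ge\tanh^2u_n$. By (1), the average of $\mathbb E\varphi(u_n)$ is at most $\varphi(b)$. Hence $D_{\rm avg}-v(b)$ is at least the average of $\mathbb E[q(u_n)+e_n]$, which gives (2). ∎

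**Lemma 2:** Let $\zeta>0$ be small. For each value of $\mathbf Y$, let $\mathbb S$ be any set of samples that satisfy
$$\mathbb E[(u_n-\hat u_n)^2\mid\mathbf Y]\le\zeta^2. \tag{3}$$
Then the principal submatrix of $\mathbf J$ on $\mathbb S$ has $\|\mathbf J_{\mathbb S}\|_*\le C\zeta|\mathbb S|$.

*Proof.* All expectations are conditional on $\mathbf Y$. The residual $r_j=x_j-\tanh u_j$ is orthogonal to every function of the other samples. Also $\mathbb E\,x_jr_j=\mathbb E\,r_j^2=:\bar v_j\le1$, and (3) gives $\bar v_j\ge1-\tanh^2b-\zeta\ge c$ on $\mathbb S$. Since $\mathbf u=\mathbf h-\mathbf J\mathbf x$,
$$\mathbb E\big[(\mathbf u-\hat{\mathbf u})_{\mathbb S}\,\mathbf r_{\mathbb S}^{\mathsf T}\big]=-\mathbf J_{\mathbb S}\,\mathrm{diag}(\bar v_j).$$
The left side has nuclear norm at most $\mathbb E\|(\mathbf u-\hat{\mathbf u})_{\mathbb S}\|\,\|\mathbf r_{\mathbb S}\|\le\zeta|\mathbb S|$. ∎

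### B. Trajectories of a Near-Optimal Scheme

Assume now that $D_{\rm avg}-D_\infty\le e^{-10L}$, and put $\zeta=e^{-L}$.

Join the points $(t_n[m],u_n[m])$ by independent Brownian bridges, and continue independently with drift $x_n$ after $t_n[M]$. For each $n$, this gives a Brownian motion $U_n$ with drift $x_n$. The clocks are stopping times, and the length of each step is known at its start. When $x_n$ is hidden, $\tanh U_n$ is a bounded martingale.

Let $\tau_n$ be the first time at which $|U_n|=b$, and define
$$d_n(t)=b-|U_n(t)|,\qquad d_n[m]=d_n(t_n[m]),\qquad \theta_n[m]=\tau_n-t_n[m].$$
An interval $I\subset(0,\infty)$ is *$\beta$-calm* for sample $n$ if $d_n(t)^2\le\beta(\tau_n-t)$ whenever $\tau_n-t\in I$. For all $s>0$ and large $\beta$,
$$\Pr\{[s,1.1s]\text{ is not }\beta\text{-calm}\}\le Ce^{-0.32\beta}. \tag{4}$$

To see this, put $a=\sqrt{\beta s}$. We may assume $a\le b$. Consider the successive times at which $d_n$, having exceeded $a$, returns to $0.9a$. After each of them, $d_n$ hits $0$ before $a$ with probability at least $c$. Their expected number before $\tau_n$ is therefore bounded. The event in (4) requires a fall by $0.9a$ within time $1.1s$ after one of these times. The drift contributes at most $0.05a$, and $0.85^2/2.2>0.32$. This proves (4).

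**Definition 1:** Sample $n$ is *typical* if

1. $|t_n[M]-\tau_n|\le\zeta$ and $\tau_n\ge\zeta^{1/4}$;
2. for each $m$, the step starting at $t_n[m]$ is shorter than $(\max\{d_n[m],0\}+\zeta)^2/L$;
3. the interval $[\zeta,\infty)$ is $(L/8)$-calm;
4. inequality (3) holds.

**Lemma 3:** The expected fraction of atypical samples is at most $e^{-cL}$.

*Proof.* Choose $n$ uniformly at random. By (2), the submartingale $(|\tanh U_n|-\tanh b)^+$ has mean at most $Ce^{-5L}$ at time $t_n[M]$. Doob's inequality gives
$$\Pr\Big\{\max_{t\le t_n[M]}|U_n(t)|\ge b+\zeta\Big\}\le Ce^{-4L}. \tag{5}$$
Given the past, the first step that violates condition 2 causes the event in (5) with probability at least $e^{-L}$. So condition 2 fails with probability at most $Ce^{-3L}$.

By (2), $|d_n[M]|\le\zeta$ except with probability $Ce^{-8L}$. A Brownian motion with drift $\pm1$ that starts within $\zeta$ of a level reaches it within time $\zeta$, except with probability $C\sqrt\zeta$. Apply this at time $t_n[M]$ to the level $b$, and at time $\tau_n$ to the level $b+\zeta$. Together with (5), this gives the first part of condition 1. The second part follows from $|u_0|<b$.

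Condition 3 follows from (4) by covering $[\zeta,1]$ with $O(L)$ intervals. Above $1$ it is automatic, since $d_n\le b$.

Finally, the observable event $t_n[M]\le1/\zeta$ fails with probability at most $\gamma\zeta$. On this event, values $|u_n-\hat u_n|>3/\zeta$ contribute at most $e^{-c/\zeta}$ to the second moment. By (2), the other values contribute at most $C\zeta^9$. Markov's inequality gives condition 4. ∎

For a typical sample, conditions 2 and 3 imply
$$\theta_n[m+1]\ge\theta_n[m]/2\qquad\text{whenever }\theta_n[m]\ge\zeta. \tag{6}$$

### C. The Converse

**Proposition 1:** Let $M\ge2$ and $1\le\rho\le M$. If a scheme of any size $N$ has $D_{\rm avg}-D_\infty\le e^{-10L}$, then
$$L^2\le CM\qquad\text{and}\qquad L\le C(M/\rho)\ln^4M.$$
If the scheme is orthogonal, then $L^2\le CM/\rho$.

*Proof.* *Counting steps.* The range $[\zeta^{1/2},\zeta^{1/4}]$ contains $cL$ disjoint intervals $[s,4s]$. By (4), each is $\beta_0$-calm with probability at least $3/4$ for a large constant $\beta_0$.

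For a typical sample, $\theta_n[m]$ starts at or above $\zeta^{1/4}$ and ends at or below $\zeta$. By (6), it visits $(2s,4s]$. If $[s,4s]$ is calm, the steps taken there are at most $16\beta_0s/L$, so at least $cL$ of them are nonzero.

The mean number of nonzero steps per sample is thus at least $cL^2$. This number is at most $M$. An orthogonal scheme has at most $K$ nonzero columns per subframe, so there it is at most $M/\rho$.

*Comparing two continuations.* Put $H=\lceil\log_2M\rceil+1$. We may assume that $L/H$ exceeds a large constant, since the remaining claim is otherwise trivial. Choose $\beta$ with $e^{0.32\beta}=C_0H$ for a large constant $C_0$.

Fix $m\in\{0,\dots,M-1\}$ and a window length $w\ge1$. Call $n$ *active* if
$$\zeta^{1/2}\le\theta_n[m]\le1,\qquad d_n[m]^2\le\beta\theta_n[m],\qquad\theta_n[m+w]\le\theta_n[m]/16.$$
Let $N_{m,w}$ be the number of active samples. We claim that
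$$\mathbb E\,N_{m,w}\le CH^2\big(Kw+e^{-cL}N\big). \tag{7}$$

Run the scheme a second time, with the same signal, seed and history up to subframe $m$, and with fresh noise afterwards. Mark this run by primes. It has the same law as the first run.

Given the whole first run, an active sample satisfies
$$\tau_n'-t_n[m]\le0.8\,\theta_n[m] \tag{8}$$
with probability at least $\Pr\{\mathcal N(0,1)\ge\sqrt{\beta/0.8}+1\}\ge ce^{-0.64\beta}\ge c/H^2$. Let $\mathbb S$ contain the active samples that satisfy (8) and are typical in both runs. By Lemma 3, (7) follows once we show that $|\mathbb S|\le2Kw$.

The matrix $\mathbf G[m+w]-\mathbf G[m]$ has rank at most $Kw$. Since $\mathbf G'[M]\succeq\mathbf G[m]$,
$$\mathbf G[m+w]-\mathbf G[m]\ \succeq\ \big(\mathbf G[M]-\mathbf G'[M]\big)-\big(\mathbf G[M]-\mathbf G[m+w]\big). \tag{9}$$
Restrict (9) to $\mathbb S$, and multiply on both sides by $\mathrm{diag}(\theta_n[m]^{-1/2})$. After this scaling:

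- The diagonal entries of the first bracket are at least $0.2-2\sqrt\zeta$, by (8) and condition 1.
- Its off-diagonal part has nuclear norm at most $C\sqrt\zeta\,|\mathbb S|$, by Lemma 2 applied to both runs.
- The second bracket is positive semidefinite with trace at most $(1/16+\sqrt\zeta)|\mathbb S|$.

Taking the trace over the kernel of the left side yields
$$(0.2-2\sqrt\zeta)(|\mathbb S|-Kw)\le(1/16+C\sqrt\zeta)|\mathbb S|.$$
Thus $|\mathbb S|\le2Kw$, and (7) holds.

*Counting active samples.* Let $s_j=16^{-j}\zeta^{1/4}$ for $0\le j\le j_*$, where $j_*\ge cL$ is the last index with $s_j\ge\zeta^{1/2}$. For a typical sample, let $m_j$ be the first $m$ with $\theta_n[m]\le s_j$. By (6), the lengths $l_j=m_{j+1}-m_j$ lie in $[1,M]$. Among any $H$ consecutive indices $j\le j_*-2$, one therefore has $l_{j+1}\le2l_j$.

Take such an index, and suppose that $[s_{j+1},s_j]$ is $\beta$-calm. Let $w$ be the power of two in $[3l_j,6l_j)$. For every $m\in[m_j,m_{j+1})$ we have $m+w\ge m_{j+2}$, so the sample is active for $(m,w)$. These $l_j$ pairs contribute at least $1/6$ to $\sum N_{m,w}/w$. Different indices $j$ use different values of $m$.

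By (4), the expected number of intervals $[s_{j+1},s_j]$ that are not calm is at most $j_*/(4H)$, if $C_0$ is large. Sum over all $m$ and all powers of two $w<6M$. With (7), we obtain
$$\frac{cNL}{H}\ \le\ \sum_{m,w}\frac{\mathbb E\,N_{m,w}}{w}\ \le\ CH^2\big(MKH+Me^{-cL}N\big).$$
Since $Me^{-cL}\le1\le M/\rho$, it follows that $L\le CH^4M/\rho$. ∎

### D. Gain over Orthogonal Sensing

Up to logarithmic factors, Theorem 1 has two regimes. For $\rho\le\sqrt M$, the exponent is that of a full array. For $\rho\ge\sqrt M$, it is the number $\alpha=M/\rho$ of measurements per sample. Orthogonal sensing has exponent of order $\sqrt\alpha$ in both regimes.

For example, let $\rho=\alpha$ and $M=\alpha^2$, with $\alpha\to\infty$. The least excess distortion is then $\exp(-\alpha^{1+o(1)})$. The best orthogonal scheme attains only $\exp(-\Theta(\sqrt\alpha))$, whatever its adaptation rule and estimator.

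## IV. Algorithms for OAS

**Proposition 2:** For an integer $L$, put $p=\lceil\log_2L\rceil$. If
$$M\ge C(L^2p^2+\rho Lp^8),$$
then $\mathcal E(M,\rho)\ge cL$. If $M\ge C\rho L^2$, then $\mathcal E^\perp(M,\rho)\ge cL$.

We first work in *rounds* with any number of sensors. The limit $K$ is imposed in Section IV-D.

A sample is *clean* if its row of $\mathbf J$ vanishes. In that case $u_n=h_n$ is known, and so are the distance $d_n=b-|u_n|$ and, for $d_n>0$, the *depth* $\ell_n=\ln(b/d_n)$. The sample is *finished* once $\ell_n\ge L$. Its *class* $\nu(\ell_n)$ is the largest power of two $\nu$ with
$$\nu p^6\le\min\{\ell_n^2,L\},$$
or $1$ if there is none.

A *block* processes $\nu$ clean samples of class $\nu$. It either declares failure or returns them clean, with new distances $d_n'>0$. Let $T$ be its number of rounds.

**Lemma 4:** There are blocks with $T\le2L$ and the following properties, conditionally on all earlier observations.

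1. The failure probability is at most $e^{-cL}$.
2. The expected number of measurements is at most $C\nu p^2$.
3. For a constant $c_1>0$, each sample in the block satisfies
$$\mathbb E\Big[\sqrt{d_n'/d_n}\ e^{c_1T/(Lp^2)};\ \text{no failure}\Big]\le1-c\nu/L. \tag{10}$$

For $\nu=1$, inequality (10) also holds with $L$ in place of $Lp^2$.

The next three subsections prove this lemma.

### A. OAS via Direct Observations

For $\nu=1$, measure the sample alone with step $\Delta=d_n^2/L$. Declare failure if $d_n'\le0$, which has probability at most $e^{-cL}$.

We have $d_n'/d_n\le1+\eta$, where $\eta=-\mathrm{sgn}(u_n)(x_n\Delta+\sqrt\Delta Z)/d_n$ and $Z$ is standard normal. The posterior mean of $x_n$ is $\tanh u_n$, so $\mathbb E\eta\le0$. For $\eta\ge-1$,
$$\sqrt{1+\eta}\le1+\eta/2-c\min\{\eta^2,1\}. \tag{11}$$
Hence $\mathbb E[\sqrt{d_n'/d_n};\text{ no failure}]\le1-c/L$. Since $T=1$, Lemma 4 follows in this case for small $c_1$.

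### B. OAS via Walsh Projections

Let $\nu=2^r\ge2$, so that $r\le p$. All samples in the block have depth at least $\ell_*=\sqrt\nu\,p^3$. Fix $d_n$ and $s_n=\mathrm{sgn}\,u_n$ at their initial values, and put $\mathbf S=\mathrm{diag}(-s_nd_n)$.

To *apply* a matrix $\mathbf\Gamma=\mathbf B^{\mathsf T}\mathbf B$ means to sense the block with $\sigma\sqrt M\,\mathbf B\mathbf S$. This takes one round and $\mathrm{rank}\,\mathbf\Gamma$ measurements, and adds $\mathbf S\mathbf\Gamma\mathbf S$ to $\mathbf G$.

We track the observable relative distances $\xi_n=(b-s_nh_n)/d_n$. They start at $1$ and change by
$$\mathbf\Gamma\mathbf S\mathbf x+\mathbf B^{\mathsf T}\mathbf z,\qquad\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I). \tag{12}$$
This increment lies in the range of $\mathbf\Gamma$. If the applied matrices sum to a diagonal matrix and $0<\xi_nd_n\le b$, the samples are clean again and $d_n'=\xi_nd_n$.

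Let $\mathbf w_0,\dots,\mathbf w_{\nu-1}$ be the Walsh vectors $w_l(i)=(-1)^{\langle l,i\rangle}$, where the inner product is that of the binary digits. Define
$$\mathbf D_k=\sum_{l<k}\mathbf w_l\mathbf w_l^{\mathsf T},\qquad\mathbf R=\sum_{j<r}\mathbf D_{2^j}=\sum_la_l\mathbf w_l\mathbf w_l^{\mathsf T}.$$
The coefficients $a_l=|\{j<r:2^j>l\}|$ are nonincreasing and lie in $[0,r]$. A *sweep* with weights $c_l$ applies $c_l\mathbf w_l\mathbf w_l^{\mathsf T}/L$ for $l=0,\dots,\nu-1$ in turn.

> **Algorithm 1: Walsh block**
>
> 1. For $j=0,\dots,r-1$, apply $\mathbf w_l\mathbf w_l^{\mathsf T}/L$ for $l=0,\dots,2^j-1$ in turn. Set $a=1$.
> 2. Repeat $2rp$ times: sweep with weights $a(r-a_l)/(2r)$, then replace $a$ by $a(1-1/(2r))$.
> 3. Sweep with weights $a(r-a_l)$.
>
> After each measurement in stages 1 and 2, raise an *alarm* if $\max_n|\xi_n-1|>1/4$. Declare failure if $\max_n|\xi_n-1|>1/2$ at an alarm or after stage 3. At an alarm without failure, stop and run Algorithm 2.

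*Derivation of the Algorithm:* The entry $(i,i')$ of $\mathbf D_{2^j}$ is $2^j$ if $i$ and $i'$ share their $j$ lowest digits, and zero otherwise. So $\mathbf R$ is nonnegative with row sums $r\nu$.

For $k<2^j$, split $[0,k)$ into aligned dyadic intervals of distinct lengths. An interval of length $2^i$ contributes $\mathbf D_{2^i}$ up to the signs of its entries. This gives the classical bound
$$|\mathbf D_k|\le\sum_{i<j}\mathbf D_{2^i}. \tag{13}$$

Consider $L$ times the sum of the matrices applied so far. By (13), its entries stay between $0$ and $2\mathbf R$ during stage 1, at the end of which it equals $\mathbf R$.

A sweep in stage 2 starts with the off-diagonal entries of $a\mathbf R$. Its weights are nondecreasing and at most $a/2$. By (13) and summation by parts, its partial sums are at most $a\mathbf R$ in absolute value off the diagonal. The complete sweep adds $a(r\nu\mathbf I-\mathbf R)/(2r)$, which explains the update of $a$.

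Consequently, at any alarm the off-diagonal part $\mathbf Q$ of the applied sum satisfies
$$\mathbf Q\ge0,\qquad\mathbf Q\mathbf 1\le(2r\nu/L)\,\mathbf 1. \tag{14}$$
Without an alarm, the applied sum ends at exactly $(r\nu/L)\mathbf I$, after at most $4\nu p^2$ measurements.

Since $d_n\le be^{-p^3}$, the accumulated signal term in (12) is below $L^{-2}$ in each coordinate. The total noise variance is $r\nu/L\le p^{-5}$. The Gaussian maximal inequality therefore gives
$$\Pr\{\text{alarm}\}\le e^{-cp^5}. \tag{15}$$
Each single measurement adds variance at most $1/L$. So does the whole of stage 3, where $a\le e^{-p}\le1/L$. Algorithm 1 thus declares failure with probability at most $e^{-cL}$.

If alarms were ignored, the final $\xi_n$ would be Gaussian given $\mathbf x$, with mean $1+O(L^{-2})$ and variance $r\nu/L$. By (11),
$$\mathbb E\big[\sqrt{\xi_n};\ \text{no alarm, no failure}\big]\le1-c\nu/L. \tag{16}$$

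### C. Exact Removal of the Interference

Alarms are rare, but much more frequent than $e^{-cL}$, so they cannot be treated as failures. We must cancel $\mathbf Q$ while keeping every $\xi_n$ positive.

The case of two samples shows why the sign in (14) matters. Positive interference is cancelled by measuring with opposite signs. Noise that pushes one sample toward its threshold then pushes the other away. With amplitudes proportional to $\xi_1$ and $\xi_2$, the product $\xi_1\xi_2$ is unchanged to first order. For many samples, we replace this product by a potential.

Leave out the samples whose row of $\mathbf Q$ is zero, and put $\kappa=L/(\nu p^2)\ge p^4$. With $\mathbf Q$ fixed, define for $\boldsymbol\xi>0$
$$P_{ij}=\frac{\kappa Q_{ij}}{\xi_i\xi_j},\qquad\mathbf f=\sum_{k\ge1}\mathbf P^k\mathbf 1,\qquad\Phi(\boldsymbol\xi)=\sum_if_i^p,\qquad g_i=-\xi_i\frac{\partial\Phi}{\partial\xi_i}.$$
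At the alarm, $\mathbf P$ has row sums at most $8/p$ by (14). The initial potential $\Phi_0$ then satisfies $\Phi_0^{1/p}\le C/p$. As long as $\Phi\le2\Phi_0$, we have $\mathbf P\mathbf 1\le\mathbf f\le\frac14\mathbf 1$, and all $g_i$ are positive.

> **Algorithm 2: Interference removal**
>
> Repeat $L$ times:
>
> 1. At the current $\boldsymbol\xi$, compute $\pi_i=g_i/\xi_i$.
> 2. Apply $\mathbf\Gamma=\frac1L\big(\mathrm{diag}\big((\mathbf Q\boldsymbol\pi)_i/\pi_i\big)-\mathbf Q\big)$.
> 3. Stop and declare failure if some $\xi_i\notin[e^{-\ell_*/2},e^{\ell_*/2}]$, or if $\Phi>2\Phi_0$.

*Derivation of the Algorithm:* The matrix $\mathbf\Gamma$ is positive semidefinite, because $\mathbf Q\ge0$ and
$$\mathbf z^{\mathsf T}\mathbf\Gamma\mathbf z=\frac1{2L}\sum_{i,j}Q_{ij}\pi_i\pi_j\Big(\frac{z_i}{\pi_i}-\frac{z_j}{\pi_j}\Big)^2.$$
The $L$ repetitions cancel $\mathbf Q$ exactly. It remains to bound the failure probability. Let $\eta_i$ denote the relative change of $\xi_i$ in one repetition.

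*The relative changes are small.* Put $\boldsymbol\psi=(\mathbf I-\mathbf P)^{-1}(pf_i^{p-1})_i$. Differentiating $\mathbf 1+\mathbf f=(\mathbf I-\mathbf P)^{-1}\mathbf 1$ gives
$$g_i=f_i\psi_i+(1+f_i)(\mathbf P\boldsymbol\psi)_i.$$
Since $\mathbf P\boldsymbol\psi\le\boldsymbol\psi$, we obtain $\mathbf P\boldsymbol\psi\le\mathbf g\le3\boldsymbol\psi$, and hence $\mathbf P\mathbf g\le3\mathbf g$. Therefore
$$\frac{\Gamma_{ii}}{\xi_i^2}=\frac{(\mathbf P\mathbf g)_i}{\kappa Lg_i}\le\omega:=\frac3{\kappa L}. \tag{17}$$
Given $\mathbf x$ and the past, $\eta_i$ is thus Gaussian with variance at most $\omega$. Since $|\Gamma_{ij}|\le\omega\xi_i\xi_j$, its mean is at most $\omega\sum_j\xi_jd_j\le\omega\nu be^{-\ell_*/2}\le\omega$ in absolute value.

Let $Z$ be the largest absolute value of the centered $\eta_i$. Conditionally on the past, $\mathbb E\,e^{Z^2/(4\omega)}\le\sqrt2\,\nu$. Over the $L$ repetitions, the sum of $Z^2$ is therefore at most $8\omega pL$, except with probability $e^{-L}$. On this event,
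$$\sum\|\boldsymbol\eta\|_\infty^2\le Cp/\kappa\le C/p^3. \tag{18}$$

*The potential changes only to second order.* We have $\mathbf\Gamma\boldsymbol\pi=\mathbf 0$, and the increment (12) lies in the range of $\mathbf\Gamma$. Thus
$$\sum_ig_i\eta_i=0\qquad\text{for every realization of the noise.} \tag{19}$$

Replacing $\boldsymbol\xi$ by $(1-1/p)\boldsymbol\xi$ multiplies $\mathbf P$ by $\chi=(1-1/p)^{-2}$. It replaces $\mathbf f$ by
$$\chi\big(\mathbf I+(\chi-1)(\mathbf I-\chi\mathbf P)^{-1}\mathbf P\big)\mathbf f.$$
The matrix $\mathbf P$ is symmetric and nonnegative with row sums at most $1/4$, so its $\ell_p$ operator norm is at most $1/4$. Hence $\|\mathbf f\|_p$ grows by a factor of at most $1+C/p$, and $\Phi$ by a bounded factor.

Now $\Phi$ is a power series in the $1/\xi_i$ with nonnegative coefficients. The function $z\mapsto\Phi\big((\xi_i(1+z\eta_i))_i\big)$ is therefore analytic and bounded by $C\Phi(\boldsymbol\xi)$ on the complex disc $|z|\le1/(p\|\boldsymbol\eta\|_\infty)$. By (19), its derivative at zero vanishes. By (18), the radius exceeds $2$. Cauchy's estimate at $z=1$ gives
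$$\Phi_{\rm new}\le\big(1+Cp^2\|\boldsymbol\eta\|_\infty^2\big)\Phi.$$
By (18) and induction, $\Phi\le e^{C/p}\Phi_0<2\Phi_0$ throughout.

*The distances stay in range.* By (17) and (18), $\ln\xi_i$ differs by at most $1$ from a martingale with conditionally Gaussian increments of total variance at most $3/\kappa$. This martingale leaves $[-\ell_*/4,\ell_*/4]$ with probability at most
$$2e^{-\kappa\ell_*^2/96}=2e^{-p^4L/96}.$$
A union bound over $i$ shows that Algorithm 2 fails with probability at most $e^{-cL}$.

*Proof of Lemma 4 for $\nu\ge2$.* Property 1 has been shown. Algorithm 2 takes at most $L$ rounds and $\nu L$ measurements. This gives $T\le2L$ and, by (15), property 2.

In each repetition, $\mathbb E(1+\eta_i)^2\le1+C\omega$. The final $\xi_i$ thus has bounded second moment given the alarm. By (15), alarms contribute at most $Ce^{-cp^5}=o(1/L)$ to (10). Without an alarm, $T\le4\nu p^2$. So (16) gives property 3 for small $c_1$. ∎

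### D. Scheduling the Sensors

*Proof of Proposition 2.* Split the samples into independently processed batches of size $\lceil e^{2L}\rceil$. Within a batch, at each round, group the clean unfinished samples that are not in a running block by class, and start blocks on them. We *abandon* a sample in three cases:

- it is left over in this grouping;
- its block fails;
- it would start a block after round $M_0=CL^2p^2$.

*Few samples are abandoned.* Fewer than $2L$ samples per batch and round are left over. Each sample joins at most $M_0$ blocks. The first two cases thus affect an expected fraction of at most $e^{-cL}$.

For the third case, follow one sample from block to block, and let $m$ be the number of elapsed rounds. By (10), $\sqrt{d_n}\,e^{c_1m/(Lp^2)}$ is a supermartingale, if we set it to zero on abandonment. An unfinished sample has $d_n>be^{-L}$. The third case therefore has probability at most $e^{L/2-c_1M_0/(Lp^2)}\le e^{-L}$.

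*Few measurements are used.* Fix an integer $0\le j<L$. At the first block that a sample starts with depth in $[j,j+1)$, we have $\sqrt{d_n}\le\sqrt b\,e^{-j/2}$. By (10), every block started at such a depth lowers the nonnegative supermartingale $\sqrt{d_n}$ by at least $c\sqrt b\,e^{-j/2}\nu(j)/L$ in conditional mean. The expected number of these blocks is thus at most $CL/\nu(j)$. Moreover,
$$\sum_{j<L}\frac1{\nu(j)}\le1+\sum_{1\le j<L}\frac{2p^6}{\min\{j^2,L\}}\le Cp^6.$$
By property 2 of Lemma 4, the expected number of measurements per sample is at most $CLp^8$.

Carry out a round with $k$ measurements in $\lceil k/K\rceil$ subframes. By the law of large numbers over the batches, the total number of subframes is at most
$$M_0+2L+C\rho Lp^8$$
with probability tending to one as $N\to\infty$. Otherwise, stop sensing after subframe $M$. This does not increase the energy and adds $o(1)$ to the distortion.

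*Distortion and energy.* A finished sample is clean and has $b(1-e^{-L})\le|u_n|<b$. Its Bayes risk is at most $v(b)+Ce^{-L}$, and $\varphi(u_n)\le\varphi(b)$. An abandoned sample can be estimated with distortion at most $1$.

Every round advances a clock by at most a constant, so $\mathbb E\,u_n^2$ is polynomially bounded in $L$. By Cauchy–Schwarz, abandoned samples add at most $e^{-cL}$ to the average of $\mathbb E\varphi(u_n)$. Identity (1) then bounds the energy per sample by $\gamma+e^{-cL}$. Leaving a fraction $Ce^{-cL}$ of the samples unsensed restores the energy constraint. The excess distortion remains at most $Ce^{-cL}$, which proves the first claim.

For the second claim, assign every sample to class $1$. The scheme is then orthogonal. By the last statement of Lemma 4, $M_0=CL^2$ rounds suffice. Each round has at most $N$ measurements and takes at most $C\rho$ subframes. ∎

The lower bounds of Theorem 1 follow by choosing $L$ as large as Proposition 2 permits and using $p\le C\ln M$. If no sufficiently large $L$ is permitted, they hold trivially, because the excess distortion is at most $1$.

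## V. Conclusion

For binary signals at fixed energy, the excess distortion of optimal OAS has exponent $\min\{\sqrt M,M/\rho\}$ up to logarithmic factors. Orthogonal OAS has exponent $\sqrt{M/\rho}$. Non-orthogonal projections are therefore necessary for the best trade-off at large compression rates. Their interference need not be tolerated as noise, since it can be kept one-signed and removed exactly.

The results are asymptotic, and the constants in the algorithms are not tuned for practical values of $M$. Two questions remain open. The first is the correct power of the logarithm in Theorem 1. The second is the extension to the Bernoulli–Gaussian prior of [2], whose stopping boundary moves with the clock and is not covered by our proofs.

## References

[1] R. R. Müller, A. Bereyhi, and C. F. Mecklenbräuker, "Oversampled adaptive sensing," arXiv:1802.03056, 2018.

[2] R. R. Müller, A. Bereyhi, and C. F. Mecklenbräuker, "Oversampled adaptive sensing with random projections: Analysis and algorithmic approaches," in *Proc. IEEE ISSPIT*, 2018, arXiv:1811.06472.

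[3] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, pp. 472–481, 2013.

[4] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, pp. 4001–4012, 2014.

[5] D. Wei and A. O. Hero III, "Performance guarantees for adaptive estimation of sparse signals," arXiv:1311.6360, 2013.

[6] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, pp. 326–339, 1948.

[7] E. Ekström, I. Karatzas, and J. Vaicenavicius, "Bayesian sequential least-squares estimation for the drift of a Wiener process," arXiv:1901.05410, 2019.

[8] P. Dupuis and H. Wang, "On the convergence from discrete to continuous time in an optimal stopping problem," arXiv:math/0505241, 2005.

[9] E. Bayraktar and R. Kravitz, "Quickest detection with discretely controlled observations," arXiv:1212.4717, 2012.

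[10] M. E. Muller, "Some continuous Monte Carlo methods for the Dirichlet problem," *Ann. Math. Statist.*, vol. 27, pp. 569–589, 1956.

[11] H. Hoel and S. Ragunathan, "Higher-order adaptive methods for exit times of Itô diffusions," arXiv:2208.11288, 2022.

[12] N. J. Fine, "On the Walsh functions," *Trans. Amer. Math. Soc.*, vol. 65, pp. 372–414, 1949.

[13] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 5, pp. 111–150, 1956.
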